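# Only polyhedral norms admit closed-form algorithms for the single facility location problem with disk-shaped demand regions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the norms on $\mathbb R^d$ for which a point of minimum total distance to $n$ disks of radius $R\ge0$ can be computed exactly. An algorithm may use arithmetic, comparisons, radicals, exponentials, logarithms, trigonometric functions of bounded arguments, and roots of polynomials of bounded degree. Its number of steps must be bounded by a function of $n$. We prove that such an algorithm exists if and only if the norm is polyhedral. This needs no regularity of the norm and includes the Fermat–Weber problem, $R=0$. If the norm is not polyhedral, and either $R>0$ or the norm is piecewise $C^3$, then for every even $n\ge6$ an exact algorithm must solve equations of degree at least $2n-6$. For $R=0$, the number six is optimal and the degree bound is optimal up to an additive $4$.

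**Keywords** 1-median · Single facility location problem · Polyhedral norm · Exact algorithm · Galois group

## 1 Introduction

A facility that serves $n$ disk-shaped markets should minimize the sum of its distances to them. Whether this location can be found exactly depends on the norm. For a fixed polyhedral norm, Berger, Grigoriev and Winokurow [3] find it in $O(n\log^c n)$ time. Their bound extends one of Kalcsics et al. [10] for rectilinear distances to points.

The Euclidean norm behaves differently, already for disks of radius $0$. The problem can be approximated to high precision in nearly linear time (Cohen et al. [5]), and three weighted points can be handled by radicals (Uteshev [17]). For five points, however, Cockayne and Melzak [4] ruled out ruler and compass, and Bajaj [1] ruled out radicals. These are the results closest to ours. Their proofs examine the polynomial of a particular instance, so they are tied to one norm. The geometry of optimal locations under general norms is well studied, see Martini et al. [13], but we know of no description of the norms that admit exact algorithms.

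In this paper we show that the norms treated in [3] are the only ones. For any other norm, in any dimension and for any radius, there is no exact algorithm whose number of steps depends only on $n$. This holds even if the algorithm can evaluate the elementary functions listed in Sect. 2 and solve equations of any fixed degree (Theorem 2). If the radius is positive or the norm is piecewise $C^3$, six demand points already exclude a closed formula (Theorem 1). For non-polyhedral norms defined by polynomials with rational coefficients, and for rational radii, we also obtain individual rational instances that are not solvable by radicals (Theorem 3). The last statement involves no bound on the running time.

## 2 Problem definition

Fix a norm $\rho$ on $\mathbb R^d$ and a radius $R\ge0$. An instance consists of points $x_1,\dots,x_n\in\mathbb R^d$, which may coincide. An *optimal center* is a minimizer of

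$$f(c)=\sum_{i=1}^n\bigl(\rho(x_i-c)-R\bigr)_+ .\tag{1}$$

The norm is *polyhedral* if it is the maximum of finitely many linear functions.

**Definition 1** An *exact algorithm of degree $k$* for $n$ points is a finite computation tree that returns an optimal center for every instance. It starts from the input coordinates and arbitrary real constants. Each node branches on the sign of a known value, or computes from known values

- a sum, difference, product or quotient;
- $\exp$, $\log$ or $\arctan$, or $\sin$ or $\cos$ of an argument in a fixed bounded interval;
- the $j$th smallest real root of a monic polynomial of degree at most $k$.

An algorithm of degree $1$ is called *closed-form*.

Radicals of all orders are available through $\exp$ and $\log$. A program with these operations unrolls into such a tree whenever its number of steps is bounded in terms of $n$. The tree may depend arbitrarily on $n$, $\rho$ and $R$, and it may break ties in any way. Trees with radicals and roots of bounded degree were used for impossibility results by Bannister et al. [2].

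**Definition 2** The norm is *piecewise $C^3$* if it is $C^3$ on each of finitely many connected open sets with dense union. A point is *curved* if $\rho$ is $C^3$ near it and has a nonzero Hessian at it.

The proof has three parts. First, we place the demand points almost on a line whose direction is a curved point. In the limit, the problem becomes a planar problem that does not depend on the norm and has a large Galois group. Second, we show that the output of an algorithm cannot even converge to the solution of this planar problem. Third, we show that a non-polyhedral norm with exact algorithms must have a curved point.

## 3 A two-dimensional parabolic case

Let $n=2m\ge6$ and $D=2n-6$. Put $s_i=-1$ for $i\le m$ and $s_i=1$ for $i>m$. For $a_1<\dots<a_n$ and $b\in\mathbb R^n$, let $I=(a_m,a_{m+1})$ and consider the convex function

$$F(x,y)=\sum_{i=1}^n\frac{(b_i-y)^2}{|a_i-x|},\qquad (x,y)\in I\times\mathbb R.\tag{2}$$

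**Lemma 1** *There are rational $a_1<\dots<a_n$, vectors $b^0,b^1\in\mathbb Q^n$ and an open interval $J$ such that the following holds for $b=b^0+tb^1$, $t\in J$.*

1. *$F$ has a unique minimizer $(\xi(t),\eta(t))$. Denote its value by $\omega(t)$.*
2. *$\xi$ is algebraic of degree $D$ over $\mathbb C(t)$, and its Galois group contains the alternating group $\mathrm{Alt}(D)$.*
3. *$\omega\in\mathbb C(t,\xi)$, and every automorphism in this group that moves $\xi$ also moves $\omega$.*

*Moreover, all distances $|a_i-\xi(t)|$ can be made larger than any given constant.*

*Proof* Let $S_l(x)=\sum_i s_ib_i^l/(a_i-x)$ for $l=0,1,2$. The function $S_0$ changes sign in each of the $n-2$ gaps $(a_i,a_{i+1})$ other than $I$. Since $\sum s_i=0$, the polynomial $S_0\prod_i(a_i-x)$ has degree at most $n-2$. So its degree is $n-2$, and its zeros $\lambda_0<\dots<\lambda_h$, where $h=n-3$, are real and simple. The derivative $S_0'(\lambda_j)$ is negative for zeros left of $I$ and positive for zeros right of $I$.

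For fixed $x$, the unique best $y$ is $S_1/S_0$, and it gives the value $G=(S_0S_2-S_1^2)/S_0$. Here

$$S_0S_2-S_1^2=\sum_{i<j}\frac{s_is_j(b_i-b_j)^2}{(a_i-x)(a_j-x)}.\tag{3}$$

Thus $G$ is bounded at infinity and has poles only at the $\lambda_j$. Its partial fraction expansion on $I$ is

$$G(x)=C+\sum_{j=0}^h\frac{q_j}{|\lambda_j-x|},\qquad q_j=\frac{S_1(\lambda_j)^2}{|S_0'(\lambda_j)|},\tag{4}$$

where $C$ is a quadratic form in $b$.

Take $a_i=i$ for $i\ge2$ and $a_1=(\sum_{i\ge2}s_i/i)^{-1}$. This number is negative, because $\sum_{i=2}^m1/i\ge5/6>\log2>\sum_{i=m+1}^{2m}1/i$. Hence $\lambda_0=0$.

Put $b^1_i=1/a_i$. For $b=b^1$ we have $S_1=S_0/x$, which vanishes at $\lambda_1,\dots,\lambda_h$ but not at $0$. So for $b=b^0+tb^1$ the numbers $q_1,\dots,q_h$ do not depend on $t$. After a rational shift of $t$ we have $q_0=|S_0'(0)|\,t^2$. As $b$ ranges over $\mathbb R^n$, the polynomial $S_1\prod_i(a_i-x)$ ranges over all polynomials of degree below $n$. Therefore rational vectors $b^0$ give a dense set of vectors $(q_1,\dots,q_h)$ in the positive orthant.

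With $z=1/x$ and $\mu_j=1/\lambda_j$, the equation $G'(x)=0$ becomes

$$q_0=\Phi(z):=\sum_{j=1}^h\frac{w_j}{(z-\mu_j)^2},\qquad w_j=\pm q_j\mu_j^2,\tag{5}$$

where the sign is positive if $\lambda_j$ lies right of $I$. For positive $q_1,\dots,q_h$, the rational function $\Phi$ has degree $2h=D$.

We start from the term $j=h$ and add the others one at a time, each with a sufficiently small weight. We claim that a sum $\Psi$ of $l$ terms then has $3l-2$ distinct finite critical values on the Riemann sphere, and that no unused $\mu_j$ is a critical point. The total ramification of $\Psi$ is $4l-2$, of which the poles take $l$. So the claim implies that each of these values comes from one simple critical point.

For $l=1$, the only critical point besides the pole is $\infty$. Now add $w/(z-\mu)^2$ to $\Psi$ and let $w\to0$. The old critical points persist, and their values change by $O(w)$. The equation $\Psi'(z)(z-\mu)^3=2w$ gives three new critical points $\mu+\zeta(1+o(1))$, where $\zeta^3=2w/\Psi'(\mu)$. Their values are

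$$\Psi(\mu)+\tfrac32\Psi'(\mu)\,\zeta\,(1+o(1)).$$

Since $|\zeta|$ has order $|w|^{1/3}$, all critical values are distinct for small $w$. This proves the claim.

As $w_h>0$, we can also keep $\Phi(1/x)$ positive at the midpoint of $I$. These conditions on the $q_j$ are open, so some rational $b^0$ satisfies them.

The Galois group of (5) over $\mathbb C(q_0)$ is the monodromy group of $\Phi$. It is transitive, and it is generated by loops around the finite critical values, which act as transpositions. Hence it is the full symmetric group. Passing to the quadratic extension $\mathbb C(t)$ leaves a subgroup of index at most $2$, which contains $\mathrm{Alt}(D)$.

Choose a compact subinterval of $I$ on which $\Phi(1/x)$ is positive and has nonzero derivative. There (5) defines an analytic function $x=\xi(t)$ on an interval $J$. Since $G$ is strictly convex, statements 1 and 2 follow.

Differentiating $\omega=G(\xi)$ gives $\omega'=C'(t)+2|S_0'(0)|\,t/\xi$. Automorphisms over $\mathbb C(t)$ commute with $d/dt$, so statement 3 follows. Finally, multiplying all $a_i$ by a large integer multiplies $\xi$ by that integer and divides $\omega$ by it. $\square$

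## 4 Higher dimensions and arbitrary norms

### 4.1 Notation and definitions

*Definable* means definable with real parameters in the structure $\mathbb R_{\mathrm{an},\exp}$. The operations of Definition 1 are definable, and hence so is the output of an exact algorithm as a function of its input. This structure is o-minimal [8], which gives the following facts. For the first three see [6]. The fourth follows from the definability of all types over $\mathbb R$ [12].

- **(F1)** A definable set is a finite union of cells, each definably homeomorphic to some $\mathbb R^l$. Cells that are not open are nowhere dense. A given definable function can be made $C^3$ on every open cell.
- **(F2)** A definable function of one variable has one-sided limits in $\mathbb R\cup\{\pm\infty\}$.
- **(F3)** A definable equivalence relation has a definable set of representatives.
- **(F4)** A pointwise limit of sets from one definable family is definable.

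Fix $t_0\in J$. A *strip* is a set

$$\{(t,\varepsilon):t_0<t<t_1,\ 0<\varepsilon<\gamma(t)\},$$

where $t_1>t_0$ and $\gamma$ is positive, continuous and definable. By cell decomposition, every definable subset of the plane contains a strip or is disjoint from one.

Identify two definable functions if they agree on a strip. The resulting *germs* form a real closed field, since square roots and roots of odd-degree polynomials can be chosen definably. So the complex-valued germs form an algebraically closed field $\Omega$. By (F1), it carries the derivation $y'=\partial y/\partial t$.

Let $\mathcal O$ consist of the germs that have a finite limit as $\varepsilon\downarrow0$ for all $t$ slightly larger than $t_0$. Let $\mathfrak m$ consist of those with limit $0$. By (F2), $\mathcal O$ is a valuation ring with maximal ideal $\mathfrak m$. We write its valuation multiplicatively as $\|\cdot\|$. Thus $\|y\|\le1$ means $y\in\mathcal O$, $\|y\|<1$ means $y\in\mathfrak m$, and $\|y+z\|\le\max(\|y\|,\|z\|)$. We have

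$$y\in\mathfrak m\ \Rightarrow\ y'\in\mathfrak m,\qquad\qquad y\in\mathcal O,\ y'\in\mathfrak m\ \Rightarrow\ y\in\mathbb C+\mathfrak m.\tag{6}$$

For the first implication we may take $y$ real. If $y'\notin\mathfrak m$, then on some strip $y'$ or $-y'$ is bounded below by a positive continuous function of $t$. The strip contains a rectangle $[t_2,t_3]\times(0,\varepsilon_0)$. Integration shows that $|y(t_3,\varepsilon)-y(t_2,\varepsilon)|$ stays away from $0$, so $y\notin\mathfrak m$. For the second implication, let $y_0(t)$ be the limit of $y$. The first implication gives $y_0'\in\mathfrak m$, and so $y_0'=0$.

Finally, call a finite group *small* if $\mathrm{Alt}(D)$ is not a quotient of any of its subgroups. Solvable groups are small, and so are permutation groups on fewer than $D$ letters. Since $\mathrm{Alt}(D)$ is simple, small groups are closed under subgroups, quotients and extensions.

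### 4.2 Observations

The first observation is that problem (2) appears at every curved point. Curved points form an open set. So if there is one, we can choose a rational curved point $e$ and a rational vector $v$ with $\kappa=\rho''(e)[v,v]>0$. Define the linear functionals

$$p=\rho'(e),\qquad Y=\kappa^{-1}\rho''(e)[v,\cdot\,],\qquad X=-\kappa^{-1}\rho'''(e)[v,v,\cdot\,].$$

We have $Y(v)=1$, and homogeneity of $\rho$ gives $Y(e)=0$ and $X(e)=1$. Take the data of Lemma 1 with $|a_i-\xi(t)|\,\rho(e)>R$, and consider the instance

$$x_i=a_ie+\varepsilon\, b_i(t)\,v,\qquad i=1,\dots,n.\tag{7}$$

Put $f_0=\sum_is_ip(x_i)-nR$. This is a polynomial in $t$ and $\varepsilon$.

**Lemma 2** *Fix $t\in J$, and let $c_\varepsilon$ be any optimal center of (7). As $\varepsilon\downarrow0$,*

$$X(c_\varepsilon)\to\xi(t)\qquad\text{and}\qquad\frac{2\,(f(c_\varepsilon)-f_0)}{\kappa\varepsilon^2}\to\omega(t).$$

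*Proof* Let $\bar c=\xi e+\varepsilon\eta v$. Then $s_i(x_i-\bar c)=|a_i-\xi|e+\varepsilon s_i(b_i-\eta)v$, and this vector has norm greater than $R$ for small $\varepsilon$. Taylor's formula and $\sum s_i=0$ give

$$f(c_\varepsilon)\le f(\bar c)=f_0+\tfrac\kappa2\varepsilon^2\omega+o(\varepsilon^2).\tag{8}$$

In particular, $c_\varepsilon$ stays bounded.

A norm dominates each of its gradients. Hence for fixed real $z$, uniformly for bounded $u$,

$$\rho(u)\ge\rho'(e+\varepsilon zv)[u]=p(u)+\kappa\varepsilon zY(u)-\tfrac\kappa2\varepsilon^2z^2X(u)+o(\varepsilon^2).$$

Fix $z_1,\dots,z_n$, apply this with $u=s_i(x_i-c_\varepsilon)$ and $z=s_iz_i$, and sum. Writing $P_\varepsilon=(X(c_\varepsilon),Y(c_\varepsilon)/\varepsilon)$, we obtain

$$f(c_\varepsilon)\ge f_0+\tfrac\kappa2\varepsilon^2\Lambda(P_\varepsilon)+o(\varepsilon^2),\qquad
\Lambda(x,y)=\sum_i\bigl(2z_i(b_i-y)-z_i^2s_i(a_i-x)\bigr).\tag{9}$$

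Every tangent plane of $F$ is such a function $\Lambda$: for the plane at $(\hat x,\hat y)$, take $z_i=(b_i-\hat y)/|a_i-\hat x|$. The plane at $(\xi,\eta)$ is the constant $\omega$, so (8) and (9) prove the second limit. They also give $\limsup\Lambda(P_\varepsilon)\le\omega$ for every tangent plane.

Take a small circle around $(\xi,\eta)$. On it $F>\omega$. By compactness, there are finitely many tangent planes whose maximum is at least $\omega+\delta$ on the circle, for some $\delta>0$. This maximum is convex on $\mathbb R^2$ and is at most $\omega$ at the center, so it is at least $\omega+\delta$ everywhere outside the circle. Hence $P_\varepsilon$ eventually lies inside the circle. $\square$

The second observation is that the Galois obstruction survives the limit. It is classical that exponentials and integrals do not help to solve an algebraic equation exactly, see [11]. We need this for equations that are only solved asymptotically. Valuations have been used before to show that functions are not elementary, for instance in [7].

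**Lemma 3** *Let $\mathbb C(t)=K_0\subseteq K_1\subseteq\dots\subseteq K_N\subseteq\Omega$ be fields, where each step has one of two types:*

- *(I) $K_{j+1}$ is a finite Galois extension of $K_j$ with a small group;*
- *(II) $K_{j+1}=K_j(\theta)$, where $\theta'=\alpha\theta+\beta$ for some $\alpha,\beta\in K_j$.*

*Then no $y\in K_N$ satisfies $y-\xi\in\mathfrak m$ or $y-\omega\in\mathfrak m$.*

*Proof* Each $K=K_j$ is closed under the derivation, and so is its algebraic closure $\bar K$ in $\Omega$. Automorphisms of $\bar K$ over $K$ commute with the derivation. Let $\Gamma_K$ be the group of those that map $\mathcal O\cap\bar K$ onto itself. We use three standard facts [9]: $\Gamma_K$ is closed in the profinite Galois group, its elements preserve $\|\cdot\|$, and any two extensions of a valuation ring to a normal field extension are conjugate.

Let $\pi$ denote the action on the $D$ conjugates of $\xi$ over $\mathbb C(t)$. We show by induction that

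$$\pi(\Gamma_{K_j})\supseteq\mathrm{Alt}(D).\tag{10}$$

The valuation is trivial on $\mathbb C(t)$, and hence on its algebraic closure. So for $j=0$ this is Lemma 1.

Assume (10) for $K=K_j$. By compactness and Zorn's lemma, there is a minimal closed subgroup $\Gamma\subseteq\Gamma_K$ with $\pi(\Gamma)=\mathrm{Alt}(D)$. *Every continuous homomorphism from $\Gamma$ to a small group is trivial.* Otherwise, by minimality, $\pi$ would map its kernel to a proper normal subgroup of $\mathrm{Alt}(D)$, that is, to the identity. Then $\mathrm{Alt}(D)$ would be a quotient of its image.

In a step of type (I), it follows that $\Gamma$ fixes $K_{j+1}$, and (10) persists. For a step of type (II), we claim that

$$\|\theta-\sigma a\|=\|\theta-a\|\qquad\text{for all }a\in\bar K,\ \sigma\in\Gamma.\tag{11}$$

Suppose that this fails on some orbit, which is a finite set. Let $a$ be an element of the orbit closest to $\theta$. Choose $\tau\in\Gamma$ so that $r=\tau a-a$ has the largest value $\|r\|$. Some element of the orbit is strictly farther from $\theta$ than $a$, so $\|\theta-a\|<\|r\|$. Put

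$$z=\frac{\theta-a}{r}\in\mathfrak m,\qquad y_\sigma=\frac{\sigma a-a}{r}\in\mathcal O,\qquad L=\alpha-\frac{r'}r,\qquad E=\alpha a+\beta-a'.$$

Differentiation gives

$$z'=Lz+\frac Er,\qquad y_\sigma'=Ly_\sigma+\frac{E-\sigma E}{r}.\tag{12}$$

Let $M=\max(1,\|L\|)$. By (6), the first equation gives $\|E/r\|<M$. Since $\|\sigma E\|=\|E\|$, the last term of the second equation also has value below $M$. For $\sigma=\tau$ we have $y_\tau=1$, so $\|L\|<M$. Thus $M=1$ and $L\in\mathfrak m$.

Now (12) shows that $y_\sigma'\in\mathfrak m$ for every $\sigma$. By (6), $y_\sigma$ is congruent modulo $\mathfrak m$ to a number $\psi(\sigma)\in\mathbb C$. The unit $\sigma r/r=y_{\sigma\tau}-y_\sigma$ is then congruent to a nonzero number $\chi(\sigma)$. From $y_{\sigma\sigma_1}=(\sigma r/r)\,\sigma(y_{\sigma_1})+y_\sigma$ we get

$$\psi(\sigma\sigma_1)=\chi(\sigma)\psi(\sigma_1)+\psi(\sigma).$$

So $\Gamma$ acts continuously on the finite set $\psi(\Gamma)\subset\mathbb C$ by affine maps. These maps fix the centroid of the set, so they commute. Abelian groups are small, and hence the action is trivial. But $\tau$ sends $\psi(\mathrm{id})=0$ to $\psi(\tau)=1$. This contradiction proves (11).

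If $\theta\in\bar K$, then (11) with $a=\theta$ shows that $\Gamma$ fixes $\theta$, and (10) persists. Otherwise, extend each $\sigma\in\Gamma$ to $\bar K(\theta)$ by fixing $\theta$. Polynomials in $\theta$ split into linear factors, so by (11) the extension preserves $\|\cdot\|$. Extend it further to the algebraic closure of $\bar K(\theta)$. By the conjugacy of valuation rings, this can be done so that $\mathcal O$ is preserved. The result lies in $\Gamma_{K(\theta)}$ and has the same image under $\pi$ as $\sigma$. This completes the induction.

Finally, suppose that $y\in K_N$ and $y-\xi\in\mathfrak m$. By (10), some $\sigma\in\Gamma_{K_N}$ moves $\xi$. Then $y-\sigma\xi\in\mathfrak m$, so $\xi-\sigma\xi\in\mathfrak m$. This is impossible, because the valuation is trivial on the algebraic closure of $\mathbb C(t)$. By Lemma 1, the same argument applies to $\omega$. $\square$

The third observation is that curved points exist when we need them.

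**Lemma 4** *A piecewise $C^3$ norm is polyhedral or has a curved point. If $R>0$ and there is an exact algorithm for some $n\ge3$, then $\rho$ is piecewise $C^3$.*

*Proof* If the Hessian vanishes on every piece, then $\rho$ agrees on each piece with a linear function that it dominates. By density, $\rho$ is the maximum of these finitely many functions.

For the second statement, place $n-1$ points at the origin and one at $x$. Every optimal center lies in $B=\{c:\rho(c)\le R\}$. Indeed, moving an outside point $c$ radially to $B$ saves $(n-1)(\rho(c)-R)$ and costs at most $\rho(c)-R$.

Let $x=3u$, where $u$ is an extreme point of $B$. For $c\in B$ we have $\rho(3u-c)\ge2R$. If equality holds, then $u=\frac13c+\frac23\cdot\frac{3u-c}2$ is a convex combination of points of $B$, so $c=u$. Thus $u$ is the only optimal center.

It follows that $B$ is the convex hull of the outputs as $x$ varies. By Carathéodory's theorem, $B$ is definable. So $\rho$ is definable, and (F1) applies. $\square$

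For $R=0$ the outputs do not display the unit ball. We recover the additive relations among the gradients instead. The last step below follows the idea that definable groups are smooth (Pillay [14]) and uses the classical smoothing of a functional equation by integration.

**Lemma 5** *Let $R=0$. If there is an exact algorithm for every $n$, then $\rho$ is polyhedral or has a curved point.*

*Proof* Let $\rho^*$ be the dual norm, $\mathcal S$ the set of points where $\rho$ is differentiable, and $g=\rho'$. The set $\mathcal S$ is dense, and $g$ is odd and continuous on it. The subdifferential at any point is the convex hull of the limits of $g$ at that point [15, Sect. 25]. In particular, the dual unit ball is the convex hull of the closure of $g(\mathcal S)$.

For $u\in\mathcal S^N$, write $\Sigma(u)=\sum_ig(u_i)$. Consider the instance formed by $u_1,\dots,u_N$ and $l$ copies of the origin. The derivative of $f$ at $0$ in direction $c$ is $l\rho(c)-\Sigma(u)[c]$. So the output is $0$ if $\rho^*(\Sigma(u))<l$, and it is not $0$ if $\rho^*(\Sigma(u))>l$. We call the definable condition that the output is $0$ the *test of $\Sigma(u)$ against $l$*.

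*Step 1.* For each $N$ we construct sets $T_1,T_2,\ldots\subseteq(\mathbb R^d)^N$ from one definable family such that

- (a) each $T_j$ contains all $u\in\mathcal S^N$ for which $\Sigma(u)$ is small enough, depending on $j$;
- (b) $\Sigma$ tends to $0$ uniformly on $T_j\cap\mathcal S^N$ as $j\to\infty$.

Let $W=\Sigma(\mathcal S^N)$, a bounded set. Let $\Delta$ be the set of limits of $\delta_j/\rho^*(\delta_j)$, where $0\ne\delta_j\in W$ and $\delta_j\to0$. Fix $\delta\in\Delta$ and such a sequence. Write $-\delta$ as a convex combination, with positive coefficients, of points $p_1,\dots,p_l$ in the closure of $g(\mathcal S)$. Put $q=p_1+\dots+p_l$.

A unit vector $w$ satisfies $q(w)=l$ exactly when $\delta(w)=-1$. Fix one such vector $w_\delta$. It follows that $\rho^*(q)=l$ and that the derivative of $\rho^*$ at $q$ in direction $\delta$ is $-1$. After dropping finitely many terms, we therefore have $\rho^*(q+\delta_j)<l$. Choose sums $q^j$ of $l$ gradients with $q^j\to q$ and $\rho^*(q^j+\delta_j)<l$.

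Test both $q^j+\delta_j+\Sigma(u)$ and $q^j+\delta_j-\Sigma(u)$ against $l$. Each is a sum of $l+2N$ gradients, so these tests come from one definable family. They succeed when $\Sigma(u)$ is small enough. If tuples $u^j\in\mathcal S^N$ pass the $j$th tests and $\Sigma(u^j)\to\alpha$ along a subsequence, then $\rho^*(q\pm\alpha)\le l$, and so $\alpha(w_\delta)=0$.

Choose finitely many $\delta$ whose vectors $w_\delta$ span the same space as all the $w_\delta$, and let $Z$ be the annihilator of that space. Then $Z\cap\Delta=\emptyset$, so $0$ is not an accumulation point of $Z\cap\overline W$. Take a positive integer $M$ with $M\rho^*(\alpha)>1$ for all nonzero $\alpha\in Z\cap\overline W$.

Let $T_j$ consist of the tuples that pass the $j$th tests for the chosen $\delta$, and also the test of $M\Sigma(u)$ against $1$. Then (a) holds. Every limit $\alpha$ as above is now $0$, which gives (b).

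*Step 2.* We show that $\mathcal S$ is definable. Take $N=2$. Let $B_j$ be the set of $u\in\mathbb R^d$ such that $(u,-u)$ lies in the closure of the interior of the complement of $T_j$.

If $u\in\mathcal S$, then by (a) all pairs in $\mathcal S^2$ near $(u,-u)$ belong to $T_j$, so $u\notin B_j$. If $u\notin\mathcal S$, then $g$ has two different limits at $u$. So there is $\gamma>0$ such that every neighborhood of $(u,-u)$ contains a nonempty open set in which all pairs from $\mathcal S^2$ have $\rho^*(\Sigma)>\gamma$. For large $j$, by (b), the complement of $T_j$ is dense in each of these open sets. By (F1) it has interior there, so $u\in B_j$.

Thus $B_j$ converges pointwise to the complement of $\mathcal S$, and $\mathcal S$ is definable by (F4). For each $N$, the set $\{u\in\mathcal S^N:\Sigma(u)=0\}$ is the pointwise limit of $T_j\cap\mathcal S^N$, so it is definable too.

*Step 3.* Decompose $\mathcal S$ into cells. If $g$ is constant on every open cell, then $\rho$ is polyhedral, as in Lemma 4. Otherwise there are an open cell $U$ and a point $u_0\in U$ at which $g$ is not locally constant.

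The additive group $V$ generated by $g(U)-g(U)$ is path-connected, so it is a linear subspace [18]. It is the union of the sets $\Sigma((U\times(-U))^N)$ over all $N$. The relation $\Sigma(u)=\Sigma(\tilde u)$ is definable by Step 2. By (F3) and (F1), $V$ is therefore covered by countably many continuous injections $h:\mathbb R^l\to V$, each of which is a definable map followed by $\Sigma$.

By Baire's theorem, one of them maps a compact cube onto a set with interior in $V$. By invariance of domain, this $h$ has $l=\dim V$ and is a homeomorphism onto an open subset of $V$.

Near $(0,0)$, define $\mu(a,b)$ by

$$h(\mu(a,b))=h(a)+h(b)-h(0).\tag{13}$$

This map is definable by Step 2, and it is injective in $b$. By (F1) and the rank theorem, there is a point $(a_0,b_0)$ near which $\mu$ is $C^3$ and $\partial\mu/\partial b$ is invertible. Integrate (13) against a smooth bump function of $b$ with integral $1$, supported near $b_0$, and substitute $z=\mu(a,b)$. This expresses $h(a)$, up to a constant, as the integral of $h(z)$ against a kernel that is $C^2$ in $a$. So $h$ is $C^2$ near $a_0$.

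On a small ball around $u_0$, define $\nu(u)$ by $h(\nu(u))=h(a_0)+g(u)-g(u_0)$. This map is definable, continuous and nonconstant, with values near $a_0$. By (F1), it is $C^2$ and nonconstant on some open cell. The same then holds for $g$, so that cell contains a curved point. $\square$

### 4.3 Characterization of the exactly solvable norms

**Proposition 1** *If $\rho$ has a curved point, then for every $R\ge0$ and every even $n\ge6$, each exact algorithm for $n$ points has degree at least $2n-6$.*

*Proof* Suppose that an algorithm has degree below $D$, and run it on (7). The pairs $(t,\varepsilon)$ that follow a given path of the tree form a definable set, and one of these sets contains a strip. The values computed on this path are germs in $\Omega$.

They lie in a tower as in Lemma 3. Adjoining $\varepsilon$ is a step of type (II), since $\varepsilon'=0$. If $y$ has already been adjoined, then adjoining $\exp y$, $\log y$, $\arctan y$ or $\theta=\cos y+\mathrm i\sin y$ is a step of type (II). Both $\cos y$ and $\sin y$ are rational in $\theta$. Adjoining all roots of a polynomial of degree below $D$ is a step of type (I).

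So the output $c$ satisfies $X(c)\in K_N$. Lemma 2 gives $X(c)-\xi\in\mathfrak m$, which contradicts Lemma 3. $\square$

**Theorem 1** *Let $\rho$ be a non-polyhedral norm on $\mathbb R^d$. Assume that $R>0$, or that $R=0$ and $\rho$ is piecewise $C^3$. Then for every even $n\ge6$, each exact algorithm for $n$ points has degree at least $2n-6$. In particular, there is no closed-form algorithm for six points.*

*Proof* If an exact algorithm exists, Lemma 4 gives a curved point, and Proposition 1 applies. $\square$

**Theorem 2** *For every norm $\rho$ on $\mathbb R^d$ and every $R\ge0$, the following are equivalent.*

1. *$\rho$ is polyhedral.*
2. *For every $n$ there is an exact algorithm that uses only arithmetic and comparisons.*
3. *There is $k$ such that for every $n$ there is an exact algorithm of degree $k$.*

*Proof* For a polyhedral norm, (1) is a linear program whose size depends only on $n$ and $\rho$. Enumerating its bases proves statement 2, and [3] gives a much faster method. Statement 2 implies statement 3.

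Suppose that statement 3 holds and $\rho$ is not polyhedral. There is a curved point, by Lemma 4 if $R>0$ and by Lemma 5 if $R=0$. Proposition 1 then gives $k\ge2n-6$ for all even $n\ge6$, which is impossible. $\square$

We turn to individual instances. Let $\mathbb F_k$ be the smallest subfield of $\mathbb C$ that is closed under radicals and under roots of polynomials of degree at most $k$. Call a norm *algebraic* if its unit ball is a Boolean combination of polynomial inequalities with rational coefficients. We say that it *preserves* $\mathbb F_k$ if it takes values in $\mathbb F_k$ at all real points with coordinates in $\mathbb F_k$.

An algebraic norm preserves $\mathbb F_k$ for all large $k$, because $\rho(u)$ has bounded degree over $\mathbb Q(u)$. A norm given by radicals over $\mathbb Q$ preserves every $\mathbb F_k$.

**Theorem 3** *Let $R\ge0$ be rational and let $n\ge6$ be even. Let $\rho$ be a non-polyhedral algebraic norm that preserves $\mathbb F_{2n-7}$. Then there is an instance of $n$ rational points for which no optimal center has all its coordinates in $\mathbb F_{2n-7}$.*

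*Proof* By (F1) and Lemma 4, $\rho$ has a curved point. The optimal value $\phi(t,\varepsilon)$ of (7) is semialgebraic over $\mathbb Q$, so its germ is algebraic over $\mathbb Q(t,\varepsilon)$. Let $P$ be its minimal polynomial.

If the Galois group of $P$ were small, the splitting field of $P$ over $\mathbb C(t,\varepsilon)$ would be the top of a tower as in Lemma 3. This field contains $2(\phi-f_0)/(\kappa\varepsilon^2)$, which is congruent to $\omega$ by Lemma 2. So the group is not small.

By Hilbert's irreducibility theorem, the rational pairs $(t,\varepsilon)$ at which $P$ stays irreducible with the same Galois group are dense in $\mathbb R^2$ [16, Chap. 3]. Choose one in a strip on which $\phi$ is a root of $P$. The resulting instance is rational, and the Galois group of its optimal value is not small.

By the closure properties of small groups, every element of $\mathbb F_{D-1}$ has a small Galois group over $\mathbb Q$. So the optimal value is not in $\mathbb F_{D-1}$. Since $\rho$ preserves this field, no optimal center has all its coordinates in it. $\square$

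**Corollary 1** *Let $d\ge2$, $1<p<\infty$ and $R\ge0$. Under the $\ell_p$-norm there is no closed-form algorithm for six points. If $p$ and $R$ are rational, then some six rational points have no optimal center expressible by radicals.*

### 4.4 Tightness of the bounds

Two planar norms show that Theorem 1 is close to best possible for $R=0$. Both are piecewise $C^3$ and not polyhedral.

**Five points are not enough.** Let

$$\rho(x,y)=|x|+|y|+\tfrac15\sqrt{x^2+y^2}.$$

For odd $n\le5$, the coordinatewise median is optimal. Moving away from it by $\ell_1$-distance $\delta$ raises the rectilinear part of the cost by at least $\delta$, and lowers the Euclidean part by at most $n\delta/5$. For $n=2$, either point is optimal.

For $n=4$, either two segments that pair up the points meet, or one point lies inside the triangle of the others. It is classical that the meeting point, respectively the inner point, minimizes the Euclidean part. Every closed half-plane containing this location contains two demand points, so it also minimizes the rectilinear part. Thus arithmetic and comparisons suffice for all $n\le5$.

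**Degree $2n-2$ can be enough.** Let $n\ge2$ and

$$\rho(x,y)=\max_{|z|\le1}\bigl((1-z^2)|x|+2zy\bigr).$$

This equals $|x|+y^2/|x|$ for $|y|<|x|$, and $2|y|$ otherwise. Draw the two lines of slope $\pm1$ through every demand point.

On an edge of this arrangement, $f$ is an affine function plus at most $n-1$ simple poles. So if the optimal set meets a line, it contains a vertex or a point given by a root of a nonzero polynomial of degree at most $2n-2$.

Otherwise the optimal set is a compact convex subset of an open cell. There $f$ is analytic, so this set is a single point. On the cell, $f$ is an affine function plus a nonempty sum of terms as in (2). By (3), minimizing over $y$ leaves a nonconstant function $P(x)/Q(x)$ with $\deg P\le n$ and $\deg Q\le n-1$. The optimal $x$ is a root of $P'Q-PQ'$, which has degree at most $2n-2$, and $y$ is rational in $x$.

Comparing the values of $f$ at all these candidates is an exact algorithm of degree $2n-2$.
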